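# The Sharp Noise Cost of Performance Recovery in Dynamic Surface Control with Analytic Plants and Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic surface control (DSC) approaches backstepping as its filters and disturbance observer are made faster, at the price of amplifying measurement noise. This paper determines the least possible price. The plant is any real analytic strict feedback system of order $n$ with positive control coefficients, started in a compact set. The reference and the mismatched disturbances are holomorphic and bounded in a strip of half-width $\sigma$. Consider all causal controllers that keep the state and input within a fixed, sufficiently large bound and the steady state tracking error below $\delta$. As $\delta\to0$, their least $L^2$ gain from noise of amplitude at most $\sqrt\delta$ to the input is

$$(1+o(1))\,\frac{v_n}{B_*}\left(\frac{\ln^2(1/\delta)}{\pi\sigma}\right)^{n}.$$

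Here $v_n$ is the norm of $n$-fold integration on $L^2(0,1)$, and $B_*$ is the infimum of the high frequency gain along exact tracking motions. When the control coefficients are known, a DSC law with filters of order $O(\ln(1/\delta))$ attains this value and recovers the backstepping transient without peaking in the plant. A saturated linear error feedback that uses only bounds on the plant attains it up to a constant factor.

## I. Introduction

Backstepping requires the derivatives of all its virtual controls [2]. DSC obtains them from filters instead [3], and singular perturbation arguments show that filtered designs approach backstepping as the filter time constant tends to zero [4], [5]. Rayguru and Kar [1] added a disturbance observer and used contraction theory to study the resulting three time scales. They stressed that noise and sampling prevent the filters from being arbitrarily fast, and they sought full performance recovery at a finite filter speed. Their exact recovery claim fails for general references (Remark 1). The question behind it remains: how closely can backstepping be recovered with a given amount of noise amplification?

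Performance recovery has been established for extended high gain observers, disturbance observers and related designs [6]–[9], and practical regulation for general exosystems in [10]. The guarantees are typically qualitative or a fixed power of the time constant. Since differentiation amplifies noise by a negative power of that constant [11], such estimates lead to noise gains that are powers of $1/\delta$. Bandwidth limits for disturbance observers are studied in [12], [13], and disturbance models of increasing order for linear plants in [14]. Exact regulation by a smooth finite dimensional regulator is in general not robust to unstructured perturbations [15]. To our knowledge, the optimal trade-off between accuracy and noise gain for nonlinear plants has not been determined in this literature.

We determine it asymptotically for analytic plants and signals. This class includes disturbances produced by unknown analytic exosystems on compact invariant sets, even chaotic ones.

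- **Theorem 1** constructs a DSC law with $O(N)$ states, steady state error $O(Ne^{-N})$ and noise gain $O(N^{2n})$. It uses the control coefficients but no derivative of the plant model. The main difficulty is to close a nonlinear loop around filters whose order tends to infinity.
- **Theorem 2** shows, for each individual plant, that no causal controller with bounded state and input has a smaller leading constant. The competitor may be nonlinear, time varying or infinite dimensional, and may know the plant exactly.
- **Theorem 3** attains the same order of noise gain from the tracking error alone, using only bounds on the plant.

Several tools are borrowed. We use Sarason's theorem [16] as it is used in $H^\infty$ control of delay systems [17]. The constants $v_n$ also occur in Markov inequalities on the half-line [18]. Causal prediction of signals with exponentially decaying spectra is studied in [19]. Hiding a signal in the noise is a standard way to obtain lower bounds for differentiators [20]. The controller structure and sector argument of Theorem 3 follow [6], [7].

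Throughout, $|\cdot|$ is the Euclidean norm, $\mathbf e_i$ is the $i$th unit vector and $\mathrm i=\sqrt{-1}$. A transfer function acts on a signal from $t=0$ with zero initial state. The constant $C$ may change from line to line. It never depends on $N$, $\delta$, time, or the particular run.

### A. Prerequisites From Operator Theory

Let $(Vg)(r)=\int_r^1g$ on $L^2(0,1)$, and put $v_n=\|V^n\|$. For example, $v_1=2/\pi$. By reflection and scaling, $n$-fold integration on $L^2(0,a)$ has norm $a^nv_n$. The space $H^\infty$ is taken on the right half-plane.

*Lemma-1* (Sarason [16]): If $\Phi\in H^\infty$ and $a>0$, then $\inf_{H\in H^\infty}\|\Phi(s)-e^{-as}H(s)\|_\infty$ equals the norm on $L^2(0,a)$ of the causal system with transfer function $\Phi$.

*Lemma-2:* Let $g\in C_c^\infty(0,1)$ be real, and define the entire function

$$F(\tau)=\int_0^1g(r)I_0(2\sqrt{r\tau})\,dr=\sum_{k\ge0}\frac{\tau^k}{k!^2}\int_0^1g(r)r^k\,dr .$$

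Then $|F(\tau)|\le Ce^{2\vartheta|\operatorname{Re}\sqrt\tau|}$ for some $\vartheta<1$, and $|F(\tau)|\le C(1+|\tau|)^{-2}$ for $\tau\le0$. Moreover,

$$\|F\|_{L^2(-\infty,0)}=\|g\|,\qquad \|F^{(n)}\|_{L^2(-\infty,0)}=\|V^ng\|. \tag{1}$$

*Proof:* The first bound follows from $|I_0(z)|\le e^{|\operatorname{Re}z|}$. For $r=a^2/2$ and $\tau=-b^2/2$ the kernel is $J_0(ab)$. Thus $g\mapsto F$ is the unitary Fourier transform of radial functions in the plane, which gives the isometry and the decay. The series shows that differentiating $F$ replaces $g$ by $Vg$. $\diamond$

## II. System Description

The plant and its measurement are

$$\dot x_i=f_i(x_1,\dots,x_i)+b_i(x_1,\dots,x_i)\,x_{i+1}+d_i(t),\quad 1\le i\le n,\qquad y=x+\nu, \tag{2}$$

where $x_{n+1}=u$ is the input and $\nu$ is measurable noise. The output $x_1$ should track $x_d$. The initial state lies in a fixed nonempty compact set $B_x$.

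*Assumption 1:* The functions $f_i,b_i$ are real analytic on $\mathbb R^i$, and $b_i>0$.

*Assumption 2:* For fixed $\sigma,M>0$, each of $x_d,d_1,\dots,d_n$ is real on $\mathbb R$ and holomorphic in $|\operatorname{Im}t|<\sigma$, with supremum norm less than $M$ there. Such data are called *admissible*.

An analytic output of an analytic vector field on a compact invariant set satisfies Assumption 2 for some $\sigma,M$, by Cauchy's existence theorem.

The exact tracking motion is

$$x_1^*=x_d,\qquad x_{i+1}^*=\frac{\dot x_i^*-f_i(x^*)-d_i}{b_i(x^*)},\qquad u^*=x^*_{n+1}.$$

By Cauchy's estimates and induction, there is $\sigma_1>0$ such that $x^*,u^*$ are holomorphic and bounded in $|\operatorname{Im}t|<\sigma_1$, uniformly over the data. Put

$$B_i=b_1\cdots b_i,\qquad B_0=1,\qquad B_*=\inf B_n(x^*(t))>0,$$

where the infimum is over all times and all admissible data.

The following consequence of the triangular structure is used repeatedly. Let $\phi$ be a smooth function of $x_1,\dots,x_i$ and finitely many derivatives of the data. For $j\le n+1-i$, its $j$th time derivative is a smooth function of $x_1,\dots,x_{i+j}$ and such derivatives. Hence the differences $\Delta$ between two bounded runs with the same data satisfy

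$$|\Delta\phi^{(j)}|\le C(|\Delta x|+|\Delta u|),\qquad j\le n+1-i. \tag{3}$$

The term $|\Delta u|$ is not needed when $j\le n-i$.

### A. Backstepping Design

Fix gains $k_i>0$, and put $\lambda=\frac12\min k_i$ and $b_0=0$. The design to be recovered knows the disturbances and all required derivatives:

$$\bar\alpha_1=x_d,\qquad z_i=x_i-\bar\alpha_i,\qquad \bar\alpha_{i+1}=\frac{\dot{\bar\alpha}_i-f_i-d_i-k_iz_i-b_{i-1}z_{i-1}}{b_i}. \tag{4}$$

The function $\bar\alpha_i$ involves only the states $x_1,\dots,x_{i-1}$. The map $x\mapsto z$ is a triangular diffeomorphism, uniformly bi-Lipschitz on bounded sets, and it sends $x^*$ to $0$.

With $u=\bar\alpha_{n+1}+\rho$, write the plant as $\dot x=\mathcal F(x,t)+b_n\rho\,\mathbf e_n$. Then

$$\dot z_i=-b_{i-1}z_{i-1}-k_iz_i+b_iz_{i+1},\quad z_{n+1}=\rho,\qquad \frac{d|z|}{dt}\le-2\lambda|z|+b_n|\rho|. \tag{5}$$

Let $(x^b,u^b)$ be the run with $\rho=0$ and initial state $x(0)$. Let $J^*(t)=\partial_x\mathcal F(x^*(t),t)$. The next lemma is the usual robustness of contraction [21].

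*Lemma-3:* There is $\eta_0>0$ with the following property. If $|J|\le C_1$ on $[0,T]$ and $|J-J^*|\le\eta_0$ on $[T_1,T]$, then the transition matrix of $J$ is bounded by $Ce^{-3\lambda(t-\tau)/2}$ for $0\le\tau\le t\le T$. Here $C$ may depend on $C_1,T_1$, but not on $T$.

*Proof:* The matrix $\Theta=\partial_xz(x^*,t)$ and its inverse are bounded. By (5), the symmetric part of $(\dot\Theta+\Theta J^*)\Theta^{-1}$ is at most $-2\lambda I$. For small $\eta_0$, replacing $J^*$ by $J$ leaves it at most $-\frac32\lambda I$. On $[0,T_1]$ use Gronwall's inequality. $\diamond$

## III. Dynamic Surface Control

The design is indexed by a large integer $N$. Set

$$\epsilon=N^{-2},\qquad \kappa=\ln N,\qquad \mu=\epsilon/\kappa,\qquad t_N=N^{-1/2}.$$

The observer uses a filter $Q$ with time scale $\epsilon$, constructed below. The surfaces use the faster filter $Q_f(s)=Q(s/\kappa)$. Write $S=1-Q$ and $S_f=1-Q_f$.

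Let $\hat f_i(x_1,\dots,x_i)$ be smooth nominal models. With $\alpha_{1f}=x_d$, the control law is

$$\alpha_{i+1}=\frac{\dot\alpha_{if}-\hat f_i(y)-\hat d_i-k_i(y_i-\alpha_{if})-b_{i-1}(y)(y_{i-1}-\alpha_{(i-1)f})}{b_i(y)}, \tag{6}$$

where $\alpha_{if}=Q_f\alpha_i$ for $2\le i\le n$. The input is $u=0$ for $t<t_N$ and $u=\alpha_{n+1}$ afterwards. This short wait, a familiar device, keeps the initial filter transients out of the plant.

### A. Disturbance Observer

The lumped disturbance $D_i=f_i-\hat f_i+d_i$ is estimated by

$$\hat d_i=sQ\,y_i-Q\big[\hat f_i(y)+b_i(y)y_{i+1}\big],\qquad y_{n+1}=u. \tag{7}$$

Equations (6) and (7) have the structure of the controller in [1], with different filters.

*Assumption 3:* The values $D_i^*$ of $D_i$ along $x^*$ extend holomorphically to $|\operatorname{Im}t|<\sigma$. They are bounded on each narrower strip, uniformly over the data.

This holds automatically if $\hat f_i=f_i$. It also holds with $\hat f_i=0$ if the $f_i$ are entire and the $b_i$ are constant.

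### B. Filter Design

*Lemma-4:* Fix $\sigma_0,\eta>0$. There are $c,C>0$ and, for all large $N$, a stable real rational $Q$ of order $O(N)$ and relative degree at least $n+2$ with the following properties.

a) The impulse response $k$ of each of $(\epsilon s)^jQ$, $0\le j\le n+1$, and of $S/(\epsilon s)$ satisfies $\int_0^\infty|k(t)|e^{cNt}dt\le C$.

b) If $v$ is real on $\mathbb R$, and holomorphic with $|v|\le1$ on a neighborhood of $|\operatorname{Im}t|\le\sigma_0$, then $|(Sv)(t)|\le C(Ne^{-N}+e^{-cNt})$.

In addition, the family can be chosen to satisfy either one of the following.

c) $\epsilon^n\sup_\omega|\omega^nQ(\mathrm i\omega)|\le v_n(\pi\sigma_0)^{-n}+\eta$.

d) $|S(s)|\le1+\eta$ for $\operatorname{Re}s\ge-cN$.

*Proof:* We build $S$ from $N$ identical sections and one correction of fixed order. Let $\eta'>0$ be small.

*The section.* Put $\ell(\omega)=\max(1-\sigma_0|\omega|,0)$. The function $(1+\omega^2)(e^{2\ell}-1)$ is a continuous function of $(1+\omega^2)^{-1}\in[0,1]$. Weierstrass approximation therefore gives an even rational $\Pi$ with

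$$\frac{\eta'}{1+\omega^2}\le \Pi(\omega)-e^{2\ell(\omega)}\le\frac{2\eta'}{1+\omega^2}.$$

Let $R$ be the stable minimum phase factor with $|R(\mathrm i\omega)|^2=1/\Pi(\omega)$ and $R(\infty)=1$. Poisson's formula for $\ln|R|$ gives $R(s)=1-a/s+O(s^{-2})$, where

$$0<a=\frac1{2\pi}\int_{\mathbb R}\ln\Pi\,d\omega\le\frac1{\pi\sigma_0}+\eta'. \tag{8}$$

On the imaginary axis, $-\ln|R|$ is at least $\ell$, and also at least a positive multiple of $(1+\omega^2)^{-1}$. Near the axis, $|R'/R|\le C/(1+\omega^2)$. So for small $c>0$, the function $R$ is holomorphic with $|R|\le1$ on $\operatorname{Re}s\ge-c$, and

$$|R(s/N)|^N\le\exp\big(\sigma_0|\operatorname{Im}s|-N+C|\operatorname{Re}s|\big),\qquad|\operatorname{Re}s|\le cN. \tag{9}$$

*The correction.* Put $p=\epsilon s$ and $E_N(p)=R(Np)^N$. Then $E_N\to e^{-a/p}$ uniformly outside each disc about $0$. On $\operatorname{Re}p\ge-c/N$ we have

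$$|E_N|\le1,\qquad |E_N'|\le N^2|R'(Np)|\le C|p|^{-2}. \tag{10}$$

Let $Y_N$ be the polynomial part at infinity of $(1+p)^{n+4}/(p^3E_N)$, and put $W_N=p^3Y_N/(1+p)^{n+4}$. Then $W_NE_N=1+O(p^{-n-2})$ at infinity. The polynomials $Y_N$ have degree $n+1$ and converge, so $W_N$ has a rational limit $W$.

Let $H$ be any fixed stable real rational function that is $O(p^3)$ at $0$ and $O(p^{-n-2})$ at infinity. Define

$$S(s)=(W_N(p)+H(p))E_N(p),\qquad Q=1-S .$$

The order and relative degree are as claimed.

*Property a).* Consider $p^jQ$ and $S/p$ on the line $\operatorname{Re}p=-c/N$. These functions and their $p$-derivatives are bounded by $C/(1+|p|)$. For bounded $p$, this follows from (10) and the triple zero of $W_N+H$. For large $p$, it follows from Cauchy's estimates at infinity. Plancherel's theorem now bounds the $L^2$ norm of $(1+\tau)e^{c\tau/N}$ times the impulse response in the time $\tau=t/\epsilon$. The Cauchy–Schwarz inequality gives a).

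*Property b).* By Poisson's formula for a strip, $v$ is obtained from $\operatorname{Re}v(\cdot+\mathrm i\sigma_0)$ by the two-sided convolution with transfer function $1/\cos(\sigma_0s)$. On the lines $\operatorname{Re}s=\pm1/\sigma_0$, (9) and (10) give

$$|S(s)/\cos(\sigma_0s)|\le C\min(e^{-N},e^{-\sigma_0|\operatorname{Im}s|}).$$

The kernel of this quotient is therefore bounded by $CNe^{-N}e^{-|t|/\sigma_0}$. This proves the bound $CNe^{-N}$ when $S$ acts from $-\infty$. By a), starting at $0$ changes the output by at most $Ce^{-cNt}$.

*Property c).* The function $\Phi(p)=p^n(1-We^{-a/p})$ belongs to $H^\infty$. In the variable $1/p$, it is an $n$-fold integrator minus a term delayed by $a$. By Lemma-1, the function $\Psi=e^{a/p}\Phi$ on the imaginary axis has distance $a^nv_n$ from $H^\infty$.

Now $\Psi$ is continuous on the extended axis and vanishes at $0$ and $\infty$. Take Fejér means in the variable $(1-p)/(1+p)$ of a nearly best approximant, and symmetrize. This gives a stable proper real rational $H_0$ with $\|\Psi-H_0\|_\infty\le a^nv_n+\eta'$. Let

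$$\chi(p)=\Big(\frac p{p+h}\Big)^{n+3}(1+hp)^{-n-2}.$$

On the axis $|\chi|\le1$, and $\|(1-\chi)\Psi\|_\infty\to0$ as $h\downarrow0$. For small $h$ we get $\|\Psi-\chi H_0\|_\infty\le a^nv_n+2\eta'$.

Choose $H=p^{-n}\chi H_0$. Then $p^nQ\to e^{-a/p}(\Psi-\chi H_0)$ uniformly on the axis. Indeed, the convergence is uniform away from $0$, and both sides are uniformly $O(|p|^n)$ near $0$. With (8) and $\eta'$ small, c) follows.

*Property d).* Choose instead $H=-\chi\,(W-\frac p{1+p})$. The bracket vanishes at $0$ and $\infty$, so $\|W+H\|_\infty\le1+\eta/2$ for small $h$. Since $W_N\to W$ and the poles are fixed, (10) gives d) for large $N$. $\diamond$

Let $q$ be the impulse response of $Q$. By a), $|q^{(j)}(t)|\le C\epsilon^{-j-1}e^{-cNt}$ for $j\le n$. Integration by parts gives

$$(Qv)^{(j)}=Qv^{(j)}+\sum_{l<j}q^{(j-1-l)}(t)\,v^{(l)}(0),\qquad Sv=\frac Ss\,\dot v+v(0)\int_t^\infty q. \tag{11}$$

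These statements and a) hold for $Q_f$ with $\mu$ in place of $\epsilon$. Property b) holds for $S_f$ with the half-width $\sigma_0/\kappa$, which is less than $\sigma_1/2$ for large $N$.

## IV. Problem Description

A *controller* is any causal map from $y$ to $u$ for which the closed loop has unique solutions. It may depend on the plant, on $x(0)$ and on the whole reference, but not on $d$. For the same data and initial state, $(x,u)$ denotes the run without noise and $(x^\nu,u^\nu)$ the run with noise.

*Definition-1:* Fix a bound $U$. A controller has *accuracy* $\delta$ and *noise gain* $G$ if there is a time $T_0$ such that the following hold for all admissible data and all $x(0)\in B_x$.

1. $|x|+|u|\le U$ for $t\ge0$, and $|x_1-x_d|\le\delta$ for $t\ge T_0$.
2. Whenever $\sup|\nu|\le\sqrt\delta$, the noisy run exists for all time and

$$\|u^\nu-u\|_{L^2[T_0,T]}\le G\,\|\nu\|_{L^2[0,T]}\qquad\text{for all }T>T_0. \tag{12}$$

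Let $G_*(\delta)$ be the infimum of $G$ over all controllers. The problem is to find $G_*(\delta)$ for small $\delta$, and to attain it while recovering the backstepping trajectory.

### A. Performance Recovery With Exponential Accuracy

**Theorem 1:** Let Assumptions 1–3 hold. Fix $0<\sigma_0<\sigma$ and $\eta>0$, and use (6), (7) with the filter of Lemma-4 c). There are $C,c_0>0$ and a bound $U_0$ independent of $\sigma_0,\eta$ such that the following hold for all large $N$, uniformly over the admissible data and $x(0)\in B_x$.

(i) Without noise, $|x|+|u|\le U_0$ and

$$|x(t)-x^b(t)|\le C\big(N^{-1/2}e^{-\lambda t}+Ne^{-N}\big),\qquad t\ge0. \tag{13}$$

The same bound holds for $|u-u^b|$ when $t\ge t_N$.

(ii) If $\sup|\nu|\le c_0N^{-2n}$, the run exists for all time, and (12) holds with $T_0=N/\lambda$ and

$$G=\frac{v_n(\pi\sigma_0)^{-n}+2\eta}{B_*}\,N^{2n}.$$

**Proof:** *Step 1: the filter errors.* Evaluate (4) along the actual noise-free run. Put

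$$\tilde\alpha_i=\alpha_{if}-\bar\alpha_i,\qquad r_i=\alpha_i-\bar\alpha_i,\qquad\tilde d_i=D_i-\hat d_i .$$

Then $\tilde\alpha_1=0$, and (4), (6), (7) give

$$r_{i+1}=\frac{\dot{\tilde\alpha}_i+k_i\tilde\alpha_i+b_{i-1}\tilde\alpha_{i-1}+\tilde d_i}{b_i}, \tag{14}$$

$$\tilde\alpha_i=Q_fr_i-S_f\bar\alpha_i\quad(i\ge2),\qquad \tilde d_i=SD_i-q(t)x_i(0). \tag{15}$$

Work on an initial interval on which $x,u$ obey a fixed bound. Define

$$m(t)=\sup_{0\le\tau\le t}e^{-\lambda(t-\tau)}\big(|x-x^*|+|u-u^*|\big)(\tau),\qquad \mathcal E(t)=\epsilon m(t)+Ne^{-N}+N^Ce^{-cNt}.$$

Since $\mathcal E(t-\tau)\le e^{cN\tau}\mathcal E(t)$, the convolutions in Lemma-4 a) preserve bounds of the form $C\mathcal E$.

Split $D_i=D_i^*+(D_i-D_i^*)$. Apply Lemma-4 b) to the derivatives of the first term. To the second, apply (11), (3) and the bound for $S/s$. Treat $\bar\alpha_i=x_i^*+(\bar\alpha_i-x_i^*)$ in the same way. This yields

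$$|\tilde d_i^{(j)}|\le C\mathcal E\quad(j\le n-i),\qquad |(S_f\bar\alpha_i)^{(j)}|\le C\mathcal E\quad(j\le n+1-i). \tag{16}$$

The coefficients in (14) have bounded derivatives up to order $n-i$. Induction on $i$ through (14), (15) and (11) therefore gives

$$|r_i^{(j)}|\le C\mathcal E\ \ (2\le i\le n+1),\qquad |\tilde\alpha_i^{(j)}|\le C\mathcal E\ \ (i\le n),\qquad j\le n+1-i. \tag{17}$$

At each stage, the initial values in (11) only increase the power of $N$ in the last term of $\mathcal E$. For large $N$ and $t\ge t_N$, that term is at most $\epsilon e^{-\lambda t}$.

*Step 2: closing the loop.* Let $Z_0$ bound all possible values of $|z(0)|$. On $[0,t_N]$ the state moves by $O(t_N)$, and (17) gives $|r_{n+1}(t_N)|\le C\epsilon$. Afterwards $\rho=r_{n+1}$, which is continuous.

As long as $|z|\le Z_0+1$ and $|\rho|\le1$, (17) gives $|\rho|\le C\epsilon$, and then (5) gives $|z|\le Z_0+o(1)$. Both bounds therefore persist for all time. They define $U_0$.

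For $t\ge t_N$ we have $|x-x^*|+|u-u^*|\le C(|z|+|\rho|)$. Combining this with (5) and (17) gives

$$m(t)\le C(e^{-\lambda t}+Ne^{-N})+C\epsilon\, m(t).$$

Absorbing the last term, we obtain

$$m(t)\le C(e^{-\lambda t}+Ne^{-N}),\qquad|\rho(t)|\le C(\epsilon e^{-\lambda t}+Ne^{-N})\quad(t\ge t_N). \tag{18}$$

After a time independent of $N$, both $x$ and $x^b$ are close to $x^*$. Lemma-3 thus applies to the mean Jacobian of $\mathcal F$ on the segment between them. Since $|x-x^b|\le Ct_N$ at $t_N$, (18) proves (i).

*Step 3: the noisy error equations.* Write $\Delta v=v^\nu-v$. Both $\Delta x$ and $\Delta u$ vanish before $t_N$. Introduce the weight $w(t)=\min(1,e^{cN(t-t_N)})$ and the continuous function

$$\Gamma=|\Delta x|+\sum_i\big(|\Delta\alpha_{if}|+|\Delta\dot\alpha_{if}|+|\Delta\hat d_i|\big).$$

Fix a small $\eta_1>0$, and work on an interval $[0,T]$ on which $w\Gamma\le\eta_1$. Since $w\mathcal E\le C$, the signals $w\alpha^\nu_{if}$, $w\dot\alpha^\nu_{if}$, $w\hat d_i^\nu$, $x^\nu$ and $u^\nu$ are bounded there.

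Define $r^\nu_{i+1}$ by the right side of (14) along $x^\nu$. Then $\alpha_i^\nu=\bar\alpha_i^\nu+r_i^\nu+\zeta_i$, and

$$\Delta\tilde\alpha_i=Q_f\Delta r_i+Q_f\zeta_i-S_f\Delta\bar\alpha_i,\qquad \Delta\tilde d_i=S\Delta D_i-sQ\nu_i+Q\zeta_i'. \tag{19}$$

Here $\zeta_i$ and $\zeta_i'$ are the changes caused by using $y$ instead of $x^\nu$ in (6) and in the bracket of (7). They satisfy $w|\zeta_i|\le C|\nu|$ and $|\zeta_i'|\le C|\nu|$.

For $p=2$ or $p=\infty$, put $\|v\|=\|wv\|_{L^p[0,T]}$. Since $w(t)\le e^{cN\tau}w(t-\tau)$, the convolutions in Lemma-4 a) are uniformly bounded in this norm. Write $v\approx v'$ when $\|v-v'\|\le CZ$, where

$$Z=\kappa^{-1}\epsilon^{-n}\|\nu\|_{L^p[0,T]}+\epsilon\,(\|\Delta x\|+\|\Delta u\|).$$

*Step 4: isolating the leading noise term.* Let $g_0=s^{n-1}Q\nu_1$ and $g=\dot g_0$. For large $N$, both $\epsilon^{1-n}$ and $\mu^{1-n}$ are at most $\kappa^{-1}\epsilon^{-n}$. Lemma-4 a) and (3) therefore give the following.

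- $\Delta\tilde d_1^{(n-1)}\approx-g$, and every other $\Delta\tilde d_i^{(j)}$ with $j\le n-i$ is $\approx0$.
- $(Q_f\zeta_i)^{(j)}\approx0$ and $(S_f\Delta\bar\alpha_i)^{(j)}\approx0$ for $2\le i\le n$ and $j\le n+1-i$.

We claim that for $2\le i\le n+1$,

$$\Delta r_i^{(j)}\approx0\quad(j<n+1-i),\qquad \Delta r_i^{(n+1-i)}\approx-g/B_{i-1}(x^\nu), \tag{20}$$

and that the same holds for $\Delta\tilde\alpha_i$ when $i\le n$.

Subtract the two versions of (14) and differentiate at most $n-i$ times. Terms containing a difference of coefficients vanish before $t_N$. Afterwards they are at most $C\epsilon|\Delta x|$, by (3), (16) and (17). Given the claim for lower indices, all other terms are $\approx0$ except one. The exception is $\Delta\tilde d_1^{(n-1)}/b_1$ if $i=1$, and $\Delta\tilde\alpha_i^{(n+1-i)}/b_i$ if $i\ge2$. This proves (20) for $r_{i+1}$.

To pass from $r_i$ to $\tilde\alpha_i$, use (19). The initial values in (11) vanish for the differences, by the relative degree of the filters. Also,

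$$\Big\|S_f\frac g{B_{i-1}}\Big\|\le C\mu\,(\|g\|+\|\dot g\|)\le C\mu\epsilon^{-n-1}\|\nu\|_{L^p}\le CZ .$$

So $Q_f$ preserves the leading term, and the induction is complete.

*Step 5: the noise gain.* On $[t_N,T]$, (20) gives $\Delta\rho=\Delta r_{n+1}+\zeta_{n+1}\approx-g/B_n$. Moreover,

$$\Delta\dot x=J\Delta x+b_n(x^\nu)\Delta\rho\,\mathbf e_n,$$

where $J$ is the mean Jacobian of $\mathcal F+\rho(t)b_n\mathbf e_n$ between $x$ and $x^\nu$. Lemma-3 applies to $J$ if $\eta_1$ is small and $N$ is large.

Put $\xi=\Delta x+\mathbf e_ng_0/B_{n-1}(x^\nu)$. The terms in $g$ cancel, so $\dot\xi-J\xi\approx0$. The kernel of $s^{n-1}Q$ has $L^1$ norm $O(\epsilon^{1-n})$ and $L^2$ norm $O(\epsilon^{1/2-n})$, so $|\xi(t_N)|\le CZ$. Hence $\xi\approx0$, and on $[t_N,T]$,

$$\Delta x\approx0,\qquad\Delta u\approx-g/B_n(x^\nu). \tag{21}$$

Since $\|g\|\le C\epsilon^{-n}\|\nu\|_{L^p}$, substituting (21) into the definition of $Z$ and absorbing gives

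$$Z\le C\kappa^{-1}\epsilon^{-n}\|\nu\|_{L^p}. \tag{22}$$

If $T\le t_N$, (22) is immediate.

Take $p=\infty$. Step 4, (3), (21) and (22) give $w\Gamma\le Cc_0$. This is less than $\eta_1$ for small $c_0$. By continuity the run exists, and all estimates hold, for every $T$. They also give $|\Delta x|\le C/\kappa$. With (18), it follows that $B_n(x^\nu)\ge B_*-o(1)$ for $t\ge T_0$.

Now take $p=2$. Lemma-4 c) bounds $\|g\|$, and (21), (22) prove (ii). $\diamond$

**Remark 1:** The proof of Theorem 1 in [1] concludes that, for a fixed first order filter, both $x_1-x_d$ and $\alpha_{2f}-\alpha_2$ tend to zero. This is impossible for the double integrator with $x_d=\sin t$. It would give $\alpha_{2f}-\cos t\to0$, while the filter equation would give $\dot\alpha_{2f}\to0$.

### B. The Least Noise Gain of Any Controller

**Theorem 2:** Let Assumptions 1 and 2 hold, and fix $U\ge U_0$. Then

$$\lim_{\delta\to0}\frac{G_*(\delta)}{\ln^{2n}(1/\delta)}=\frac{v_n}{B_*(\pi\sigma)^n}. \tag{23}$$

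**Proof:** Put $L=\ln(1/\delta)$. Apply Theorem 1 with $\hat f_i=f_i$ and $N=\lceil L+2\ln L\rceil$. By (18), the tracking error after $T_0$ is $O(\delta/L)$. Also $\sqrt\delta\le c_0N^{-2n}$ for small $\delta$. Letting $\delta\to0$, and then $\sigma_0\uparrow\sigma$ and $\eta\downarrow0$, proves the upper bound.

For the lower bound, fix $\sigma'>\sigma$ and put $\Omega=L^2/(\pi\sigma')$. Suppose that along a sequence $\delta\to0$ there are controllers with accuracy $\delta$ and noise gain at most $\gamma\Omega^n$. Fix admissible data $(x_d,d)$, an initial state, and $g,F$ as in Lemma-2. We show that

$$\|V^ng\|\le\gamma\,B_n(x^*(0))\,\|g\|. \tag{24}$$

The admissible class is invariant under time shifts, and $C_c^\infty(0,1)$ is dense in $L^2(0,1)$. So (24) implies $\gamma\ge v_n/B_*$, and letting $\sigma'\downarrow\sigma$ finishes the proof.

*Step 1: a disturbance that is hard to detect.* On $|\operatorname{Im}t|<\sigma'$ define

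$$\varphi(t)=\frac{\sigma'}\pi\arccos^2\!\big(e^{-\pi t/(2\sigma')}\big),\qquad \theta(t)=h\,e^{-t^2}F(\Omega\varphi(t)),\qquad h=\delta L .$$

The argument of $\arccos$ lies in the right half-plane. There $\arccos^2$ is holomorphic and $|\operatorname{Re}\arccos|\le\pi/2$. Thus $2|\operatorname{Re}\sqrt{\Omega\varphi}|\le L$, and Lemma-2 gives $|\theta|\le CL\delta^{1-\vartheta}$ in the strip. By Cauchy's estimate, $d'=d+\dot\theta\,\mathbf e_1$ is admissible for small $\delta$.

We have $\varphi(t)=t+O(t^2)$ at $0$. The inequality $\cosh a\le e^{a^2/2}$ gives $\varphi(t)\le t$ for $t\le0$. Consequently,

$$|\theta(t)|\le\frac{Che^{-t^2}}{(1+\Omega|t|)^2}\quad(t\le0),\qquad \frac{\theta(\tau/\Omega)}h\to F(\tau). \tag{25}$$

The convergence is locally uniform, and it holds in $L^2(-\infty,0)$ by dominated convergence.

*Step 2: hiding it in the noise.* Shift time so that the runs start at $-T$. Choose $T\ge T_0+1$ as large as needed for the given $\delta$. Let $(x,u)$ and $(x',u')$ be the noise-free runs for $d$ and $d'$. Let $x''$ solve the plant equation with disturbance $d'$ and input $u$. All three have the same initial state.

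Put $\psi=x''-x-\theta\mathbf e_1$. While $|x''-x|\le1$, we have $|\dot\psi|\le\Lambda(|\psi|+|\theta|)$, where $\Lambda\ge1$ depends only on the plant and $U$. Gronwall's inequality and (25) give, for large $T$ and $-T\le t\le0$,

$$|\psi(t)|\le e^{\Lambda t}\Big(e^{\Lambda T}|\theta(-T)|+\Lambda\int_{-\infty}^0e^{-\Lambda\tau}|\theta(\tau)|\,d\tau\Big)\le\frac{Ch}\Omega e^{\Lambda t}. \tag{26}$$

So $|x''-x|\le Ch\le\sqrt\delta$ on all of $[-T,0]$.

Take the noise $\nu=x-x''$ on this interval, and zero afterwards. The measurement of $x''$ is then $x$, to which the controller responds with $u$. Hence $(x'',u)$ is the noisy run for $d'$ up to time $0$. By (12), (25), (26) and (1),

$$\|u-u'\|_{L^2[-1,0]}\le\gamma\,\Omega^{n-1/2}h\,(\|g\|+o(1)). \tag{27}$$

*Step 3: the state is near $x^*$.* For $t\ge-1$ we have $|x_1-x_1^*|\le\delta$. For $i<n$, the second derivative of $x_i-x_i^*$ is bounded. If $x_i-x_i^*\to0$ uniformly on this half-line as $\delta\to0$, then Landau's inequality $\|\dot v\|_\infty^2\le4\|v\|_\infty\|\ddot v\|_\infty$ gives the same for its derivative. Equation (2) then gives the same for $x_{i+1}-x^*_{i+1}$. By induction, $x''(\tau/\Omega)\to x^*(0)$ uniformly on each interval $-A\le\tau\le0$.

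*Step 4: the fast limit.* On $[-A,0]$ define

$$X_i(\tau)=\frac{(x_i''-x_i')(\tau/\Omega)}{h\Omega^{i-1}}\quad(i\le n),\qquad X_{n+1}(\tau)=\frac{(u-u')(\tau/\Omega)}{h\Omega^n}.$$

Subtracting the plant equations gives the linear system

$$\frac{dX_i}{d\tau}=b_i(x'')X_{i+1}+\sum_{j\le i}O(\Omega^{-1})X_j,\qquad i\le n.$$

Its coefficients converge uniformly to those of an integrator chain with gains $b_i(x^*(0))$. Since $|x_1-x_1'|\le2\delta=o(h)$, (25) and (26) give $X_1\to F$ uniformly. By (27), $\|X_{n+1}\|_{L^2}\le\gamma\|g\|+o(1)$.

The states $(X_1,\dots,X_n)(-A)$ stay bounded. Otherwise, after normalizing and passing to a subsequence, we would obtain a nonzero solution of the chain with zero input and $X_1\equiv0$, which is impossible.

Along a subsequence the states therefore converge uniformly, and $X_{n+1}$ converges weakly in $L^2$. The limiting chain identifies the weak limit as $F^{(n)}/B_n(x^*(0))$. Thus

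$$\|F^{(n)}\|_{L^2(-A,0)}\le\gamma\,B_n(x^*(0))\,\|g\| .$$

Letting $A\to\infty$ and using (1) proves (24). $\diamond$

**Remark 2:** Theorem 2 rules out full recovery at finite noise gain. Suppose a controller keeps $x,u$ uniformly bounded and drives the tracking error to zero, uniformly over the admissible data and $B_x$. Then it cannot satisfy (12) with a finite $G$ for all noises below a fixed positive amplitude.

### C. Performance Recovery Without a Plant Model

The design of Theorem 1 uses the whole state and the functions $b_i$. Neither is needed for the optimal order.

Let $e=x_1-x_d$, $\xi=(e,\dot e,\dots,e^{(n-1)})$ and $P(s)=(s+3\lambda)^n$. The map $x\mapsto\xi$ is a triangular diffeomorphism that sends $x^*$ to $0$. With $A$ the companion matrix of $P$, the plant becomes

$$\dot\xi=A\xi+B_n(x)\,\big(u-u_0(x,t)\big)\,\mathbf e_n . \tag{28}$$

Here $u_0$ is the unknown linearizing feedback, and $u_0(x^*,t)=u^*$.

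Let $\mathcal K$ be a compact set containing all states with $|\xi-e^{At}\xi(0)|\le1$, for all admissible data, initial states and $t\ge0$. Choose positive numbers $\hat B,\bar\beta,\bar u$ such that, on $\mathcal K$,

$$\hat B\le B_n\le(1+\bar\beta)\hat B,\qquad|u_0|+1\le\bar u .$$

With $\operatorname{sat}$ denoting saturation at $\pm\bar u$, the controller is

$$u=\operatorname{sat}\big(Qu-\hat B^{-1}QP\,(y_1-x_d)\big). \tag{29}$$

**Theorem 3:** Let Assumptions 1 and 2 hold. Use the filter of Lemma-4 d) with $\sigma_0<\sigma_1$ and $\eta\bar\beta<1$. There are $C,c_0>0$ such that, for all large $N$ and $\sup|\nu|\le c_0N^{-2n}$, every run with admissible data and $x(0)\in B_x$ stays in $\mathcal K$ and satisfies

$$|\xi^\nu(t)-e^{At}\xi(0)|\le C\big(N^{-1/4}e^{-\lambda t}+Ne^{-N}+N^{2n}\sup|\nu|\big), \tag{30}$$

$$\|u^\nu-u\|_{L^2[0,T]}\le CN^{2n}\|\nu\|_{L^2[0,T]}\qquad(T>0). \tag{31}$$

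In particular, for a large enough fixed $U$, (29) achieves accuracy $\delta$ with $O(\ln(1/\delta))$ states and noise gain $O(\ln^{2n}(1/\delta))$.

**Proof:** *Step 1: the fast loop.* Suppose $r+Q(\beta r)=\phi$, where $0\le\beta(t)\le\bar\beta$. Then $(1+\beta)r=\phi+S(\beta r)$. Since $(1+\eta)\bar\beta/(1+\bar\beta)<1$, Lemma-4 d) gives

$$\|e^{\ell t}r\|_{L^2[0,T]}\le C\|e^{\ell t}\phi\|_{L^2[0,T]},\qquad0\le\ell\le cN. \tag{32}$$

*Step 2: accuracy.* Consider a run, with or without noise, while it stays in $\mathcal K$. Let $\rho=u-u_0$, and write the argument of the saturation as $u_0+r$. Equations (28), (29) and (11) give

$$r+Q\big[(B_n/\hat B-1)\rho\big]=-Su_0-\hat B^{-1}QP\nu_1+\phi_0. \tag{33}$$

Here $|\phi_0|\le N^Ce^{-cNt}$, and $\phi_0$ is determined by $\xi(0)$. Because $\operatorname{sat}u_0=u_0$, we have $\rho=\gamma r$ with $0\le\gamma(t)\le1$. So (33) has the form of Step 1, with $\beta=(B_n/\hat B-1)\gamma$.

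Define $\|v\|_t^2=\int_0^te^{-2\lambda(t-\tau)}|v|^2d\tau$. Split $u_0=u^*+(u_0-u^*)$, and note that $|\frac d{dt}(u_0-u^*)|\le C(|\xi|+|\rho|)$. By Lemma-4 and (11), the right side of (33) is $\phi_1+\phi_2$, where $|\phi_1|\le N^Ce^{-cNt}$ and

$$\|\phi_2\|_t\le C\big(Ne^{-N}+\epsilon\|\xi\|_t+\epsilon\|\rho\|_t+\epsilon^{-n}\sup|\nu|\big).$$

With $\beta(t)$ held fixed, the equation is a linear Volterra equation. Split $r=r_1+r_2$ accordingly. Since $\rho$ is bounded, $|\rho|\le\min(C,|r_1|)+|r_2|$.

Use the bound $C$ on $[0,t_N]$, and (32) with $\ell=cN/2$ afterwards. This gives $\|\min(C,|r_1|)\|_t\le CN^{-1/4}e^{-\lambda t}$. For $r_2$, use (32) with $\ell=\lambda$. From (28),

$$\|\xi\|_t\le Ce^{-\lambda t}+C\|\rho\|_t,\qquad|\xi(t)-e^{At}\xi(0)|\le C\|\rho\|_t .$$

After absorbing the terms with a factor $\epsilon$, we obtain

$$\|\rho\|_t\le C\big(N^{-1/4}e^{-\lambda t}+Ne^{-N}+\epsilon^{-n}\sup|\nu|\big). \tag{34}$$

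This proves (30). Its right side is less than $1$ for small $c_0$ and large $N$, so the run never leaves $\mathcal K$.

*Step 3: noise gain.* Compare the noisy and noise-free runs, and put $\varrho=|\rho|+|\rho^\nu|$. Let $\gamma\in[0,1]$ now be the slope of the saturation between its two arguments, with $\gamma=1$ if they coincide. Then $\Delta\rho=\gamma\Delta r+(\gamma-1)\Delta u_0$. If $\gamma\ne1$, one of the runs is saturated, and so $\varrho\ge1$. Hence

$$\Delta\rho=\gamma\Delta r+O(\varrho|\Delta\xi|).$$

Use the norm of $L^2[0,T]$, and put $Y=\|\Delta\xi\|+\|\Delta\dot\xi\|$. Subtract the two versions of (28) and of (33), and apply (32) with $\ell=0$. Since $\|S\Delta u_0\|\le C\epsilon Y$, this gives

$$Y\le C\big(\|\Delta r\|+\|\varrho\Delta\xi\|\big),\qquad\|\Delta r\|\le C\big(\epsilon Y+\|\varrho\Delta\xi\|+\epsilon^{-n}\|\nu\|\big).$$

By (34), the $L^2$ norm of $\varrho$ on every unit interval is at most $C(N^{-1/4}+c_0)$. Extend $\Delta\xi$ by zero to $t<0$, and apply Sobolev's inequality on the intervals $[T-j-1,T-j]$. This yields $\|\varrho\Delta\xi\|\le C(N^{-1/4}+c_0)Y$.

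For small $c_0$ and large $N$, we conclude that $Y+\|\Delta r\|\le C\epsilon^{-n}\|\nu\|$. Since $\Delta u=\Delta u_0+\Delta\rho$, (31) follows. The last assertion follows by choosing $N$ as in Theorem 2. $\diamond$

**Parameter Selection:** In Theorem 1 the gains $k_i$ stay fixed and set the transient to be recovered. Accuracy is obtained by adding filter sections, with $N$ close to $\ln(1/\delta)$. The observer time scale is then $N^{-2}$. The surface filters are faster by the slowly growing factor $\kappa$, so they do not affect the leading noise term.

## V. Example

The motor driven manipulator in [1] has $n=3$ and constant coefficients $b_1=1$, $b_2=1/0.064$ and $b_3=1/0.025$. Hence $B_*=625$. Its drift terms are linear apart from $\sin x_1$, so Assumption 3 holds even with $\hat f_i=0$. For admissible data, Theorem 2 gives

$$G_*(\delta)\sim\frac{v_3}{625}\Big(\frac{\ln^2(1/\delta)}{\pi\sigma}\Big)^3,\qquad v_3\approx0.09 .$$

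Theorem 1 attains this value without the gravity, viscous friction, resistance or back electromotive force parameters.

For comparison, a first order observer with time constant $\epsilon$ estimates a sinusoidal disturbance with an error of order $\epsilon$. With first order surface filters, the direct feedthrough from $\nu_1$ to $u$ has order $\epsilon^{-1}\mu^{-2}$. This is of order $\delta^{-3}$ when both time constants are proportional to $\delta$.

## VI. Conclusion

For analytic strict feedback plants and analytic data, the least noise gain at accuracy $\delta$ grows like $\ln^{2n}(1/\delta)$, with the constant given in (23). A disturbance observer based DSC law with known control coefficients attains that constant. A saturated linear error feedback attains the order from bounds on the plant alone.

The results are semi-global, asymptotic and stated in continuous time. The value of $N$ from which they apply has not been estimated and may be large. Nonanalytic disturbances such as Coulomb friction are not covered, and the sharp constant for unknown control coefficients remains open.
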